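# Pointwise consistency of nearest neighbor regression after dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded data, the $k$-nearest neighbor regression estimate converges almost surely at almost every point, whatever the distribution, as soon as $k/\ln n\to\infty$ and $k/n\to0$. We ask whether this survives when the predictor $X\in\mathbb R^p$ is first projected on an estimate of a central mean subspace of dimension $d<p$. We consider bounded data, nondecreasing $k$ as above, and subspace estimates that admit a nondegenerate Brownian approximation, such as SIR. Without assumptions on $X$, no choice of $k$ works, even in probability. The property holds for all predictors with a density if and only if $d\ge2$ or $\liminf k/\sqrt n>0$. For bounded densities, exactly one more case is gained, namely $d=1$ and $p\ge4$. This is the range in which the Brownian motion followed by the estimated direction is transient. Finally, a local enlargement of $k$ restores pointwise consistency for all bounded distributions, and keeps the $d$-dimensional rate of convergence for Lipschitz links and $d\ge2$.

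## 1. Introduction

Let $Y$ be a real response and $X$ a predictor in $\mathbb R^p$ with law $\mu$. A linear subspace is a mean dimension-reduction subspace if the orthogonal projection $\Lambda$ on it satisfies
$$\mathbb E[Y|X]=\mathbb E[Y|\Lambda X].\tag{1.1}$$
When one such subspace is contained in all the others, it is called the central mean subspace (Cook and Li [4]). Relation (1.1) suggests a two-step estimate of $m(x)=\mathbb E[Y|X=x]$. One computes an estimate $\hat\Lambda$, for instance by sliced inverse regression (SIR; Li [11]), and applies the $k$-nearest neighbor (NN) method to the projected data. Cadre and Dong [2] showed that this estimate is consistent in $L^2$ as soon as $\hat\Lambda$ is consistent, with no assumption on $\mu$ and no smoothness. For bounded data, a Lipschitz link and $d=\operatorname{rank}\Lambda\ge3$, they obtained the $d$-dimensional rate, up to the error of the first step.

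The ordinary NN estimate has a second distribution-free property. If $Y$ is bounded, $k/\ln n\to\infty$ and $k/n\to0$, it converges almost surely at $\mu$-almost every $x$ (Devroye [5]). This applies to the estimate built on $X$, and also to the one built on the true $\Lambda X$. Does it apply to the estimate built on $\hat\Lambda X$?

To our knowledge, the question has not been considered in the literature. Klock, Lanteri and Vigogna [10] extend the mean square bound to Hölder links. The closest work is that of Forzani, Rodriguez and Sued [7]. They show that a kernel estimate built on a root-$n$ consistent reduction behaves at a given point as if the reduction were known. They assume that the link and the density of $\Lambda X$ are smooth near that point. When $d=1$ they also require $nh^2\to\infty$ for the bandwidth $h$, which corresponds to $k/\sqrt n\to\infty$.

Here the link is only measurable, as in [5]. We take bounded data, a nondecreasing sequence $k$ satisfying Devroye's conditions, and an estimate $\hat\Lambda$ that is regular in the sense of Section 2.1. The table gives the necessary and sufficient condition on $k$ for pointwise consistency over three classes of predictors.

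| Predictor $X$ | $d=1$, $p\in\{2,3\}$ | $d=1$, $p\ge4$ | $2\le d<p$ |
|---|---|---|---|
| arbitrary | no $k$ works | no $k$ works | no $k$ works |
| with a density | $\liminf k/\sqrt n>0$ | $\liminf k/\sqrt n>0$ | every $k$ works |
| with a bounded density | $\liminf k/\sqrt n>0$ | every $k$ works | every $k$ works |

Two features may be unexpected. The threshold is $\sqrt n$, although the almost sure error of $\hat\Lambda$ carries an additional factor $\sqrt{\ln\ln n}$. And in the last row, a larger number of irrelevant coordinates helps.

Section 2 states these results. Section 3 introduces a local choice of the number of neighbors, which recovers the distribution-free property. Section 4 applies both to the SIR method. The proofs occupy Sections 5 to 9.

## 2. Pointwise regression estimation

### 2.1. The estimator

We fix $1\le d<p$ and put $q=p-d$.

**Basic assumption:** $X$ and $Y$ are bounded, and (1.1) holds for an orthogonal projection $\Lambda$ of rank $d$.

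We use orthonormal coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^q$ in which $\Lambda x=(u,0)$, and we write $X=(U,V)$. Then $m(x)=r(u)$ for a bounded Borel function $r$, the link. The Euclidean norm of a vector or matrix is denoted by $\|\cdot\|$.

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$. As in [2], the sample is split. The first $n$ observations, denoted by $\mathcal S_n$, give an orthogonal projection $\hat\Lambda_n$. (The matrices constructed in [2, Section 3] have orthonormal nonzero rows, so they define the same distances as the projections on their row spaces.) Among $n+1,\dots,2n$, let $I_n(x)$ be the set of the $k=k_n$ indices with the smallest values of $\|\hat\Lambda_n(X_i-x)\|$, ties being broken by index. The estimate is
$$\hat m_n(x)=\frac1k\sum_{i\in I_n(x)}Y_i .$$
We call it *pointwise consistent* if $\hat m_n(x)\to m(x)$ a.s. for $\mu$-almost every $x$. We call $(k_n)$ *admissible* if it is nondecreasing, $1\le k_n\le n$, $k_n/\ln n\to\infty$ and $k_n/n\to0$.

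The estimate $\hat\Lambda_n$ is *regular* if, a.s. for large $n$, its range is the row space of $(I_d\ \ \hat\theta_n)$ for some $d\times q$ matrix $\hat\theta_n$, and
$$\hat\theta_n=B(1/n)+O\Big(\frac{\ln n}{n}\Big)\quad\text{a.s.}\tag{2.1}$$
Here $B$ is a centered Brownian motion in $\mathbb R^{d\times q}$, started at $0$, with an invertible covariance, defined on an extension of the probability space. This is the behavior of a smooth function of bounded empirical means whose limit law is nondegenerate; see Lemma 9.1 for SIR. By the law of the iterated logarithm, $\hat\theta_n$ and $\hat\Lambda_n-\Lambda$ are then $O(\sqrt{\ln\ln n/n})$ a.s.

### 2.2. Behavior of $\hat m_n$

The first result rules out a distribution-free pointwise theorem.

**Theorem 2.1.** *Let $(k_n)$ be admissible and $\varepsilon>0$. There are a law satisfying the basic assumption and a set $G$ with $\mu(G)\ge1-\varepsilon$ such that the following holds for every regular estimate and every $x\in G$: $m(x)=0$, whereas $\hat m_n(x)\to1$ in probability along a deterministic subsequence.*

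The subsequence depends on $x$, so there is no conflict with consistency in $L^2$. We next give sufficient conditions, none of which involves the link.

**Theorem 2.2.** *Under the basic assumption, let $(k_n)$ be admissible and $\hat\Lambda_n$ be regular. Then $\hat m_n$ is pointwise consistent in each of the following cases:*

*(i) $d\ge2$ and $U$ has a density;*

*(ii) $d=1$, $U$ has a density and $\liminf k_n/\sqrt n>0$;*

*(iii) $d=1$, $p\ge4$ and $X$ has a square integrable density.*

In the remaining cases of the table, consistency fails.

**Theorem 2.3.** *Let $d=1$, $\varepsilon>0$, and let $(k_n)$ be admissible with $\liminf k_n/\sqrt n=0$. In each case below there is a bounded law, with $Y=\mathbf 1_A(U)$ for a Borel set $A$ and $\mathbb P(Y=1)\le\varepsilon$, for which the conclusion holds for every regular estimate and $\mu$-almost every $x$.*

*(i) For any $p\ge2$: $X$ has a density, and $\limsup\hat m_n(x)\ge2^{-p-4}$ a.s.*

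*(ii) For $p\in\{2,3\}$: $X$ is uniform on a Borel set of positive volume, and $\limsup\hat m_n(x)=1$ a.s.*

When $d=1$, the neighbors of $x$ lie in a slab of width about $k/n$, whose slope follows a Brownian motion in $\mathbb R^{p-1}$. If $p\le3$, this motion is recurrent, and it finds the exceptional slopes provided by a Nikodym set. Such slopes also exist when $p\ge4$, but a maximal inequality along Brownian paths (Lemma 6.3) shows that they are eventually avoided.

**Remark 2.4.** The proof of (i) also gives a counterexample with a very simple design: $U$ is uniform on $[0,1]$ and the other coordinates are independent random signs, independent of $U$.

## 3. A distribution-free modification

### 3.1. Construction

Let $h_n>0$. Given $x$, put
$$J(t)=\{n<i\le2n:\ \|\hat\Lambda_n(X_i-x)\|\le t\},$$
and let $R$ be the smallest $t$ with $|J(t)|\ge k$. We increase the radius by steps of size $h_n$, until one more step would at most double the number of neighbors. That is, $\ell$ is the smallest integer $\ge0$ such that
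$$|J(R+(\ell+1)h_n)|\le2\,|J(R+\ell h_n)|.\tag{3.1}$$
Since $2^\ell k\le n$, we have $\ell\le\log_2n$. We define $\tilde m_n(x)$ as the average of the $Y_i$ over $i\in J(R+\ell h_n)$. Searching for a doubling radius is a standard device in the analysis of non-doubling measures (e.g. Tolsa [15]).

### 3.2. Consistency and rate of convergence

The next result does not require $\hat\Lambda_n$ to be regular.

**Theorem 3.1.** *Under the basic assumption, let $(k_n)$ be admissible.*

*(i) If $h_n\ln n\to0$ and $\|\hat\Lambda_n-\Lambda\|=o(h_n)$ a.s., then $\tilde m_n$ is pointwise consistent.*

*(ii) If $r$ is Lipschitz and $d\ge2$, there is a constant $C$ such that, for $n\ge2$ and $X$ independent of the sample,*
$$\mathbb E\big(\tilde m_n(X)-m(X)\big)^2\le\frac Ck+C\Big(\frac kn\Big)^{2/d}+C\,\mathbb E\|\hat\Lambda_n-\Lambda\|^2+C(h_n\ln n)^2 .$$

For any regular estimate one may take $h_n=\sqrt{\ln n/n}$. The last term is then of order $(\ln n)^3/n$.

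## 4. Application with the SIR method

Let $(X,Y)$ be bounded, with $X$ centered and of identity covariance. Let $I(1),\dots,I(H)$ be a fixed partition of the range of $Y$ into slices, with $p_h=\mathbb P(Y\in I(h))>0$. Put
$$m_h=\mathbb E[X|Y\in I(h)],\qquad M=\sum_{h=1}^Hp_hm_hm_h^T .$$
The law and the partition form a *SIR model* if the central mean subspace exists, has dimension $d$, and equals the range of $M$.

Let $\hat M$ be the empirical version of $M$, computed from $\mathcal S_n$. Let $\hat\Lambda_n$ be the projection on the eigenvectors of $\hat M$ whose eigenvalues are at least $n^{-1/4}$. Following [2], we refer to $\hat m_n$ as the NN-SIR estimate.

**Corollary 4.1.** *Fix $1\le d<p$ and an admissible sequence $(k_n)$.*

*(i) There is a SIR model in which, on a set of positive $\mu$-measure, NN-SIR does not converge in probability to $m(x)$.*

*(ii) NN-SIR is pointwise consistent in all SIR models where $X$ has a density if and only if $d\ge2$ or $\liminf k_n/\sqrt n>0$.*

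*(iii) NN-SIR is pointwise consistent in all SIR models where $X$ has a bounded density if and only if $d\ge2$, or $p\ge4$, or $\liminf k_n/\sqrt n>0$.*

Part (i) covers the rate-optimal choice $k\approx n^{2/(d+2)}$ of [2]. The modification of Section 3 removes this defect with no loss in the rate.

**Corollary 4.2.** *Let $k_n=\lceil n^{2/(d+2)}\rceil$ and $h_n=\sqrt{\ln n/n}$. Then $\tilde m_n$ is pointwise consistent in every SIR model. If moreover $r$ is Lipschitz and $d\ge2$, then $\mathbb E(\tilde m_n(X)-m(X))^2=O(n^{-2/(d+2)})$.*

## 5. Proof of Theorem 2.1

### 5.1. Preliminaries

For a regular estimate and large $n$, we have $\|\hat\Lambda_n(u,v)\|=\|(I_d+\hat\theta_n\hat\theta_n^T)^{-1/2}(u+\hat\theta_nv)\|$. Multiplying all distances by the same number does not change the neighbors. They are therefore the nearest neighbors for a seminorm $|\cdot|_n$, determined by $\mathcal S_n$, such that a.s. for large $n$,
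$$c^{-1}\|u+\hat\theta_nv\|_\infty\le|(u,v)|_n\le c\,\|u+\hat\theta_nv\|_\infty .\tag{5.1}$$
Here $c\ge1$ is a constant, and $c=1$ if $d=1$.

Sections 5 to 7 use only (2.1) and (5.1). These properties are preserved by any change of variables
$$(u,v)\mapsto(P_1u+b,\ P_2v),\qquad P_1,P_2\text{ invertible},\tag{5.2}$$
which replaces $\hat\theta_n$ by $P_1\hat\theta_nP_2^{-1}$. In particular, the images of our counterexamples by (5.2) are again counterexamples.

We write $\mathcal C_n(x,t)=\{z:|z-x|_n\le t\}$, and call this set a cell.

**Lemma 5.1.** *(a) Let $g_n:\mathbb R^p\to[0,1]$ be determined by $\mathcal S_n$. Then each of the inequalities*
$$\frac n2\int g_n\,d\mu-4\ln n\ \le\sum_{i=n+1}^{2n}g_n(X_i)\le\ 2n\int g_n\,d\mu+4\ln n$$
*fails with probability at most $n^{-4}$. Hence both hold a.s. for large $n$.*

*(b) Let $I_n\subset\{n+1,\dots,2n\}$ be determined by $\mathcal S_n$ and $X_{n+1},\dots,X_{2n}$, with $|I_n|\ge k_n$. Then the average of $Y_i-m(X_i)$ over $I_n$ tends to $0$ a.s.*

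*Proof.* For (a), condition on $\mathcal S_n$ and use Markov's inequality, with $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For (b), condition also on $X_{n+1},\dots,X_{2n}$. The terms are then independent, centered and bounded. Since $k/\ln n\to\infty$, Hoeffding's inequality and the Borel–Cantelli lemma apply. ∎

**Lemma 5.2.** *Fix $x$, $y\in\mathbb R$ and deterministic $t_n>0$, and put $\mathcal C_n=\mathcal C_n(x,t_n)$. Almost surely, for all large $n$ such that $\mu(\mathcal C_n)\ge4k/n$,*
$$|\hat m_n(x)-y|\le\frac{2n}k\int_{\mathcal C_n}|m-y|\,d\mu+o(1).$$

*Proof.* By Lemma 5.1(a), the cell contains at least $2k-4\ln n\ge k$ points of the second sample. It thus contains the $k$ nearest neighbors. By Lemma 5.1(b),
$$|\hat m_n(x)-y|\le\frac1k\sum_{i=n+1}^{2n}|m(X_i)-y|\,\mathbf 1\{X_i\in\mathcal C_n\}+o(1).$$
It remains to apply Lemma 5.1(a) to a constant multiple of $|m-y|\mathbf 1_{\mathcal C_n}$. ∎

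### 5.2. Proof of Theorem 2.1

We give the label $1$ to atoms and the label $0$ to a diffuse measure. This is borrowed from Preiss's example in infinite dimension, as presented in [3]. We may assume $\varepsilon<1/2$, and it suffices to obtain $\mu(G)\ge1-2\varepsilon$.

*Construction.* Let $Q(a)=[-a,a]^d$ and $a_j=\ln(j+2)$. Let $\zeta_1,\zeta_2,\dots$ be independent, where $\zeta_j$ has density
$$\kappa_ja_j^{-2}\ \text{ on }Q(1/a_j),\qquad\kappa_j\ \text{ on }Q(a_j)\setminus Q(1/a_j),\qquad0\ \text{ elsewhere}.$$
The normalizing constant satisfies $\kappa_j\sim(2a_j)^{-d}$.

Given integers $0=n_0<n_1<\cdots$, put $\delta_j=n_j^{-1/2}$, $\eta_j=2^{-n_j}$, $Z_0=0$ and
$$Z_j=Z_{j-1}+\eta_j\lfloor\delta_j\zeta_j/\eta_j\rfloor,$$
with the integer part taken coordinatewise. The vector $Z_{j-1}$ takes finitely many values, all in $\eta_{j-1}\mathbb Z^d$. Let $w_j^*$ be the mass of its smallest atom. We choose $n_j$ inductively, so large that
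$$a_j\delta_j\le\frac{\eta_{j-1}}{8j},\qquad\frac{a_j}{w_j^*\kappa_j}\,\frac{k_{n_j}}{n_j}\le(ja_j)^{-d}.\tag{5.3}$$
Then $\sum_{i>j}\|Z_i-Z_{i-1}\|_\infty\le\sum_{i>j}2a_i\delta_i\le\eta_j/2$. Hence $Z_j$ has a limit $Z_\infty$, all these vectors lie in $Q(1/2)$, and
$$\|Z_i-Z_{j-1}-\delta_j\zeta_j\|_\infty\le2\eta_j\qquad(j\le i\le\infty).\tag{5.4}$$
By independence of the increments, $\mathbb P(Z_\infty=z)\le\kappa_j(\eta_j/\delta_j)^d$ for all $j$. So $Z_\infty$ has no atom.

Let $L$ be an independent integer with $\mathbb P(L\ge j)=a_1/a_j$ for $j\ge1$, and let $e\in\mathbb R^q$ be a unit vector. The law of $X$ is a mixture of three components:

1. with weight $1-2\varepsilon$, the law of $(Z_\infty,0)$;
2. with weight $\varepsilon$, the law of $(Z_L,\pm e)$, with an independent fair sign;
3. with weight $\varepsilon$, the uniform law on $[2,4]^d\times[-1,1]^q$.

Set $Y=r(U)$, where $r=\mathbf 1_{\mathbb Q^d}$ on $Q(1/2)$ and $r(u)=2+\sum_{i\le d}2^{i-1}\mathbf 1\{u_i>3\}$ on $[2,4]^d$. Thus $Y=0$ a.s. on the first component and $Y=1$ on the second. The third is needed only in Section 9.

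*Choice of the point and of the subsequence.* We have $\mathbb P(\zeta_j\in Q(1/(2a_j)))=\kappa_ja_j^{-d-2}$, which is not summable. So almost every realization $(z_j)$ of $(\zeta_j)$ satisfies $z_j\in Q(1/(2a_j))$ for infinitely many $j$.

Fix such a realization. Let $s_j$ and $u$ be the corresponding values of $Z_j$ and $Z_\infty$, and put $x=(u,0)$. Discarding a null set, we may assume that $m(x)=0$ and that $w_j:=\mathbb P(Z_{j-1}=s_{j-1})\ge w_j^*$ for all $j$.

Let $j\to\infty$ along the indices with $z_j\in Q(1/(2a_j))$. For $n=n_j$, put
$$t_n=\delta_j\rho_j,\qquad\rho_j^d=\frac{8c^d}{\varepsilon}\,\frac{a_j}{w_j\kappa_j}\,\frac kn .$$
By (5.3), $\rho_j=o(1/a_j)$. Also $\rho_j\ge1/n$ for large $j$, so that $\eta_j=o(t_n)$.

By (2.1), $\hat\theta_n/\delta_j$ has a nondegenerate Gaussian limit. Hence, with probability tending to $1$, (5.1) holds and
$$2/a_j\le\|\hat\theta_ne\|_\infty/\delta_j\le a_j/2,\qquad\|\hat\theta_n\|\le a_j\delta_j .$$
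We fix $\mathcal S_n$ in this event and bound the mass of $\mathcal C_n=\mathcal C_n(x,t_n)$ for large $j$. The third component does not meet the cell.

*First component.* If $(Z_\infty,0)\in\mathcal C_n$, then $\|Z_\infty-u\|_\infty\le ct_n$. By (5.3) and (5.4),
$$\|Z_{j-1}-s_{j-1}\|_\infty\le ct_n+2a_j\delta_j+4\eta_j<\eta_{j-1}.$$
Therefore $Z_{j-1}=s_{j-1}$, and then $\|\zeta_j-z_j\|_\infty\le2c\rho_j$. This last cube lies in $Q(1/a_j)$. Consequently,
$$\int_{\mathcal C_n}|m-1|\,d\mu\le w_j\kappa_ja_j^{-2}(4c\rho_j)^d=O\Big(\frac{k}{a_jn}\Big).$$

*Second component.* Suppose that $L\ge j$, $Z_{j-1}=s_{j-1}$ and $\|\zeta_j-z_j+\hat\theta_ne/\delta_j\|_\infty\le\rho_j/(2c)$. Then (5.4) gives $\|Z_L-u+\hat\theta_ne\|_\infty\le t_n/c$, so that $(Z_L,e)\in\mathcal C_n$. The cube prescribed for $\zeta_j$ lies in $Q(a_j)\setminus Q(1/a_j)$. Hence
$$\mu(\mathcal C_n)\ge\frac\varepsilon2\,\frac{a_1}{a_j}\,w_j\kappa_j(\rho_j/c)^d\ge\frac{4k}n .$$
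Lemma 5.2 with $y=1$ concludes the proof. ∎

## 6. Proof of Theorem 2.2

In Lemmas 6.1 to 6.3, $d=1$ and $B$ is a standard Brownian motion in $\mathbb R^q$. The letter $C$ denotes constants that may change from line to line.

### 6.1. A square function estimate

We use the weak type Littlewood–Paley inequality [8, Theorem 6.1.2]. It states that if $\gamma\in C^1(\mathbb R)$, $\int\gamma=0$ and $|\gamma(t)|+|\gamma'(t)|\le\beta(1+|t|)^{-2}$, then for $f\in L^1(\mathbb R)$ and $y>0$,
$$\operatorname{Leb}\Big\{u:\ \sum_j\Big|2^j\!\int\gamma(2^j(u'-u))f(u')\,du'\Big|^2>y^2\Big\}\le\frac{C\beta\|f\|_1}{y}.\tag{6.1}$$

Put $K_j=\lceil1+2^j\sup_{s\le4^{-j}}\|B(s)\|_1\rceil$. These variables have the same law, and all their moments are finite.

**Lemma 6.1.** *Let $\sigma$ be a finite measure on $\mathbb R\times[-1,1]^q$ whose first marginal has a density $f$. Let $\phi$ be smooth and supported in $[-2,2]$. For almost every $u$, almost surely, as $j\to\infty$,*
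$$\sup_{|a|,\|b\|_1\le K_j}\Big|2^j\!\int\phi\big(2^j(u'-u)+a+b\cdot v'\big)\,\sigma(du',dv')-f(u)\!\int\!\phi\Big|\longrightarrow0 .$$

*Proof.* Let $\psi_{a,b}(t,v)=\phi(t+a+b\cdot v)-\phi(t)$. For an integer $K\ge1$, put
$$D_j(u,K)=\sup_{|a|,\|b\|_1\le K}\Big|2^j\!\int\psi_{a,b}(2^j(u'-u),v')\,\sigma(du',dv')\Big| .$$
By Lebesgue's differentiation theorem, it suffices to show that $D_j(u,K_j)\to0$ a.s., for almost every $u$.

We first separate the variables. Let $|a|,\|b\|_1\le K$ and $\Psi(t,v)=\int_{-\infty}^t\psi_{a,b}(t',v)\,dt'$. For $v\in[-2,2]^q$, this function vanishes when $|t|\ge5K$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function
$$(s,v)\mapsto\Psi(5Ks,v)\prod_i\chi(v_i)$$
is supported in $[-1,1]\times[-2,2]^q$. Its derivatives up to order $2p+4$ are bounded by $CK^{2p+4}$. Hence its Fourier coefficients on $[-\pi,\pi]^p$ satisfy
$$|c_\lambda|\le CK^{2p+4}\langle\lambda\rangle^{-2p-4},$$
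uniformly in $a$ and $b$, where $\lambda=(\lambda_0,\lambda')\in\mathbb Z\times\mathbb Z^q$ and $\langle\lambda\rangle=1+\|\lambda\|$. Multiply the Fourier series by $\chi(s)$ and differentiate. For $t\in\mathbb R$ and $v\in[-1,1]^q$, we get
$$\psi_{a,b}(t,v)=\sum_\lambda c_\lambda\,\gamma_{K,\lambda}(t)\,e^{i\lambda'\cdot v},\qquad\gamma_{K,\lambda}(t)=\frac d{dt}\Big[\chi\Big(\frac t{5K}\Big)e^{i\lambda_0t/(5K)}\Big].$$

The function $\gamma_{K,\lambda}$ satisfies the conditions of (6.1) with $\beta=CK^2\langle\lambda\rangle^2$. The first marginal of the complex measure $e^{i\lambda'\cdot v}\sigma$ has a density $f_\lambda$, with $|f_\lambda|\le f$. Let $S_{K,\lambda}(u)^2$ be the sum in (6.1) for the pair $(\gamma_{K,\lambda},f_\lambda)$. It is finite almost everywhere, and
$$\operatorname{Leb}\{S_{K,\lambda}>K^4\langle\lambda\rangle^{p+3}\}\le CK^{-2}\langle\lambda\rangle^{-p-1}.$$
This bound is summable in $(K,\lambda)$. So for almost every $u$ there is a finite $C(u)$ such that $S_{K,\lambda}(u)\le C(u)K^4\langle\lambda\rangle^{p+3}$ for all $K$ and $\lambda$. Minkowski's inequality gives
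$$\Big(\sum_jD_j(u,K)^2\Big)^{1/2}\le CK^{2p+4}\sum_\lambda\langle\lambda\rangle^{-2p-4}S_{K,\lambda}(u)\le C'(u)K^{2p+8}.$$
Therefore
$$\mathbb E\sum_jD_j(u,K_j)^2=\sum_K\mathbb P(K_0=K)\sum_jD_j(u,K)^2\le C'(u)^2\,\mathbb EK_0^{4p+16}<\infty,$$
and the lemma follows. ∎

### 6.2. A maximal inequality along Brownian paths

Let $N$ be a standard Gaussian vector in $\mathbb R^q$. The next lemma is an instance of the forward–backward martingale decomposition of Lyons and Zheng [13].

**Lemma 6.2.** *Let $F:\mathbb R^q\to\mathbb R$ be smooth with bounded derivatives. There is an absolute constant $C$ such that, for all $a>0$,*
$$\mathbb E\sup_{a\le s\le4a}|F(B(s))-F(B(a))|^2\le C\int_a^{4a}\mathbb E\big[(1+\|N\|^2)\|\nabla F(\sqrt sN)\|^2\big]ds .$$

*Proof.* By scaling we may take $a=1$. Put $T=\ln4$. The process $O_\tau=e^{-\tau/2}B(e^\tau)$, $0\le\tau\le T$, is a stationary Ornstein–Uhlenbeck process with generator $\mathcal L=\frac12(\Delta-y\cdot\nabla)$. So is $(O_{T-\tau})$.

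Let $\Phi(\tau,y)=F(e^{\tau/2}y)$ and $\Phi_\tau=\Phi(\tau,O_\tau)=F(B(e^\tau))$. Write $\partial$ for the time derivative, and evaluate the integrands below along the path. By Itô's formula,
$$M_\tau=\Phi_\tau-\Phi_0-\int_0^\tau(\mathcal L+\partial)\Phi,\qquad\bar M_\tau=\Phi_{T-\tau}-\Phi_T-\int_{T-\tau}^T(\mathcal L-\partial)\Phi$$
are martingales, each in its own filtration. Moreover, $\mathbb EM_T^2=\mathbb E\bar M_T^2=\int_1^4\mathbb E\|\nabla F(B(s))\|^2ds$. Eliminating $\mathcal L\Phi$, we obtain
$$\Phi_\tau-\Phi_0=\tfrac12\big(M_\tau-\bar M_T+\bar M_{T-\tau}\big)+\int_0^\tau\partial\Phi .$$
Finally, $\partial\Phi(\tau,O_\tau)=\frac12B(e^\tau)\cdot\nabla F(B(e^\tau))$. The inequalities of Doob and Cauchy–Schwarz give the result. ∎

For a function $g$ on $\mathbb R\times\mathbb R^q$, define the slab averages
$$A_tg(u,\theta)=\frac1{2t}\int\mathbf 1\{|u'-u+\theta\cdot v'|\le t\}\,g(u',v')\,du'dv'.$$
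We combine Lemma 6.2 with the classical $L^2$ smoothing of the Radon transform (cf. Oberlin and Stein [14]).

**Lemma 6.3.** *Let $q\ge3$, and let $g\in L^2(\mathbb R^{1+q})$ vanish for $\|v\|\ge\rho$. Then*
$$\mathbb E\int\sup_{t>0,\ 0<s\le1}|A_tg(u,B(s))|^2\,du\le C\|g\|_2^2,\tag{6.2}$$
*where $C$ depends only on $q$ and $\rho$. Moreover, for almost every $u$, almost surely, $A_tg(u,B(s))\to\int g(u,v)\,dv$ as $(s,t)\to(0,0)$.*

*Proof.* Assume first that $g$ is smooth with compact support, and put $F(u,\theta)=\int g(u-\theta\cdot v,v)\,dv$. Then $A_tg(u,\theta)$ is the mean of $F(\cdot,\theta)$ over $[u-t,u+t]$. By the Hardy–Littlewood inequality, it suffices to bound $\mathbb E\int F^*(u)^2du$, where $F^*(u)=\sup_{0<s\le1}|F(u,B(s))|$.

Let $\hat g(\xi,\eta)$ be the Fourier transform of $g$. The Fourier transforms in $u$ of $F(\cdot,\theta)$ and $\nabla_\theta F(\cdot,\theta)$ are $\hat g(\xi,\xi\theta)$ and $\xi\nabla_\eta\hat g(\xi,\xi\theta)$.

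Put $G(\xi)=\int|\int g(u,v)e^{-i\xi u}du|^2dv$, so that $\int G=2\pi\|g\|_2^2$. Put also $E=|\hat g|^2+\|\nabla_\eta\hat g\|^2$. Since $\|v\|\le\rho$ on the support of $g$, the Cauchy–Schwarz inequality and Plancherel's formula give
$$\sup_\eta E(\xi,\eta)\le CG(\xi),\qquad\int E(\xi,\eta)\,d\eta\le CG(\xi).\tag{6.3}$$
It follows that, for $s>0$,
$$\mathbb E\big[(1+\|N\|^2)\,E(\xi,\xi\sqrt sN)\big]\le CG(\xi)\min\big(1,(s\xi^2)^{-q/2}\big).\tag{6.4}$$

For $j\ge1$, let $s_j=4^{-j}$, and let $f_j$ be the function with Fourier transform $e^{-s_j\xi^2}\hat g(\xi,0)$. Then $(F^*)^2\le3(T_1+T_2+T_3)$, with
$$T_1=\sup_j|f_j|^2,\qquad T_2=\sum_j|F(\cdot,B(s_j))-f_j|^2,$$
$$T_3=\sum_j\sup_{s_j\le s\le4s_j}|F(\cdot,B(s))-F(\cdot,B(s_j))|^2 .$$

The $f_j$ are Gaussian means of $F(\cdot,0)$. The Hardy–Littlewood inequality thus gives $\int T_1\le C\|F(\cdot,0)\|_2^2\le C\|g\|_2^2$.

For $T_2$, use (6.3) and the mean value inequality when $s_j\xi^2\le1$, and use (6.4) otherwise. This yields
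$$\mathbb E\big|\hat g(\xi,\xi B(s_j))-e^{-s_j\xi^2}\hat g(\xi,0)\big|^2\le CG(\xi)\min\big(s_j\xi^2,(s_j\xi^2)^{-q/2}\big).$$
The sum over $j$ is at most $CG(\xi)$, so $\mathbb E\int T_2\le C\|g\|_2^2$.

For $T_3$, Lemma 6.2, Plancherel's formula and (6.4) give
$$\mathbb E\int T_3\le C\int G(\xi)\int_0^1\xi^2\min\big(1,(s\xi^2)^{-q/2}\big)\,ds\,d\xi\le C\|g\|_2^2\int_0^\infty\min(1,s^{-q/2})\,ds .$$
The last integral is finite because $q\ge3$. This proves (6.2) for smooth $g$.

In general, take smooth $g_i$, compactly supported in $\{\|v\|<\rho\}$, that converge to $g$ in $L^2$. Then $A_tg_i(u,\theta)\to A_tg(u,\theta)$ for every $(t,u,\theta)$, and Fatou's lemma gives (6.2). The convergence statement holds for each $g_i$ by uniform continuity. Applying (6.2) to $g-g_i$, we see that
$$\limsup_{(s,t)\to(0,0)}\Big|A_tg(u,B(s))-\int g(u,v)\,dv\Big|$$
has norm at most $C\|g-g_i\|_2$ in $L^2(du\otimes\mathbb P)$. It therefore vanishes almost everywhere. ∎

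### 6.3. Proof of Theorem 2.2

Let $f$ be the density of $U$. Let $\sigma$ range over the countable family formed by $\mu$ and the measures $|m-y|\,\mu$, $y\in\mathbb Q$. The first marginal of $\sigma$ has density $f_\sigma=f$ or $f_\sigma=|r-y|f$, respectively. Put $C_0=(4c)^d$.

Consider $x=(u,v)$ in the support of $\mu$, with $0<f(u)<\infty$. Choose $T>4C_0/f(u)$. In case (ii), take $T$ so large that also $Tk_n\ge\sqrt n$ for all $n$. Let $t_n^d$ be the power of $2$ in $[Tk/n,2Tk/n)$, and let $\mathcal C_n=\mathcal C_n(x,t_n)$. We claim that for $\mu$-almost every $x$, almost surely, for every $\sigma$,
$$\frac{f_\sigma(u)}{C_0}\le\liminf\frac{\sigma(\mathcal C_n)}{t_n^d}\le\limsup\frac{\sigma(\mathcal C_n)}{t_n^d}\le C_0f_\sigma(u).\tag{6.5}$$
If so, then $\mu(\mathcal C_n)\ge4k/n$ for large $n$. Lemma 5.2 gives, for all rational $y$,
$$\limsup|\hat m_n(x)-y|\le4TC_0f(u)\,|r(u)-y|,$$
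and letting $y\to r(u)$ proves the theorem. It remains to check (6.5).

*Case (i).* Since $d\ge2$, we have $\hat\theta_n=O(\sqrt{\ln\ln n/n})=o(t_n)$. For large $n$, on the support of $\mu$, the cell contains $\{\|u'-u\|_\infty\le t_n/(2c)\}$ and is contained in $\{\|u'-u\|_\infty\le2ct_n\}$. Lebesgue's differentiation theorem gives (6.5).

*Case (ii).* By (5.2), we may assume that $V\in[-1,1]^q$ and that $B$ is standard: first normalize the covariance with $P_2$, then contract $u$ and $v$ by a common factor. Write $t_n=2^{-j}$, with $j=j(n)\to\infty$. Put $b=2^j\hat\theta_n$ and $a=-b\cdot v$. Since $1/n\le4^{-j}$, (2.1) shows that $|a|\le\|b\|_1\le K_j$ for large $n$. Moreover,
$$\sigma(\mathcal C_n)/t_n=2^j\!\int\mathbf 1\{|2^j(u'-u)+a+b\cdot v'|\le1\}\,\sigma(du',dv').$$
Apply Lemma 6.1 to smooth functions $\phi_-\le\mathbf 1_{[-1,1]}\le\phi_+$, supported in $[-2,2]$, with $\int\phi_-\ge1$ and $\int\phi_+\le4$. This gives (6.5).

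*Case (iii).* Again we may take $B$ standard. Each $\sigma$ has a square integrable density $g$ with bounded support. For every $v$, apply Lemma 6.3 to $g(\cdot,v+\cdot)$. By Fubini's theorem, for almost every $x$, almost surely,
$$\frac1{2t}\,\sigma\big\{(u',v'):|u'-u+B(s)\cdot(v'-v)|\le t\big\}\longrightarrow f_\sigma(u)\quad\text{as }(s,t)\to(0,0).$$
Since $k/\ln n\to\infty$, we have $\hat\theta_n-B(1/n)=o(t_n)$. So for large $n$, on the support of $\mu$, the cell lies between the two slabs obtained with $s=1/n$ and $t\in\{t_n/2,\,2t_n\}$. This gives (6.5). ∎

## 7. Proof of Theorem 2.3

We first select blocks of sample sizes during which the estimated slope sweeps out a ball.

**Lemma 7.1.** *Under the assumptions of Theorem 2.3, let $\gamma_j>0$ for $j\ge1$. There are successive disjoint blocks of integers $\mathcal N_j$, with largest elements $N_j$, such that, with $\delta_j=N_j^{-1/2}$:*

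*(a) $k_n/n\le\gamma_j\delta_j/2$ for all $n\in\mathcal N_j$;*

*(b) for every regular estimate and every linear map $\pi$ from $\mathbb R^q$ onto $\mathbb R$ or $\mathbb R^2$, almost surely, there are infinitely many $j$ such that every point of norm at most $\delta_j$ is within $\gamma_j\delta_j$ of $\{\pi\hat\theta_n:n\in\mathcal N_j\}$.*

*Proof.* In dimensions $1$ and $2$, the range of a standard Brownian motion after time $1$ is a.s. dense. So there is $M_j>1$ such that, in both dimensions and with probability at least $1-1/j$, its path on $[1,M_j]$ passes within $\gamma_j/j$ of every point of norm at most $j$.

Starting from $N_0=1$, choose $N_j>M_jN_{j-1}$ with $M_jk_{N_j}/\sqrt{N_j}\le\gamma_j/2$. Let $\mathcal N_j$ be the set of integers in $[N_j/M_j,N_j]$. Since $(k_n)$ is nondecreasing, (a) holds.

The process $s\mapsto\pi B(s/N_j)/\delta_j$ is the image of a standard Brownian motion by an invertible matrix that does not depend on $j$. Hence, with probability tending to $1$, the path of $\pi B$ on $[1/N_j,M_j/N_j]$ passes within $\gamma_j\delta_j/2$ of every point of norm at most $\delta_j$. Almost surely, this occurs for infinitely many $j$.

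For $s$ in this time interval, $n=\lceil1/s\rceil$ belongs to $\mathcal N_j$. By Gaussian tail bounds and the Borel–Cantelli lemma, the oscillation of $B$ on $[1/n,1/(n-1)]$ is $O(\sqrt{\ln n}/n)$ a.s. Together with (2.1), this gives $\|\pi\hat\theta_n-\pi B(s)\|\le k_n/n$ for large $j$. Now (b) follows from (a). ∎

We may assume $\varepsilon\le1/10$, and it suffices to obtain $\mathbb P(Y=1)\le2\varepsilon$. Put $\alpha_j=2^{-j-3}\varepsilon$. In both examples,
$$A=[1-\varepsilon,1]\cup\bigcup_{j\ge1}A_j,\qquad A_j\subset[0,1],\quad\operatorname{Leb}(A_j)\le\alpha_j,$$
so that $\operatorname{Leb}(A)\le9\varepsilon/8$. The interval $[1-\varepsilon,1]$ is needed only in Section 9.

**Proof of (i).** We exploit the failure of differentiation along off-centered intervals, in the spirit of Littlewood's theorem on tangential limits [12].

Apply Lemma 7.1 with $\gamma_j=\alpha_j/12$. Let $A_j$ be the set of points of $[0,1]$ within $2\gamma_j\delta_j$ of $\delta_j\mathbb Z$. Put $\tau(u)=2$ for $u\notin A$, and
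$$\tau(u)=\inf\big(\{1\}\cup\{1/N_j:u\in A_j\}\big)\quad\text{for }u\in A.$$
By the Borel–Cantelli lemma, $\tau>0$ almost everywhere. Let $U$, $S$ and $V'$ be independent and uniform on $[0,1]$, $\{-1,1\}^q$ and $[-1,1]^q$, respectively. Put
$$V=S+\tau(U)V'.$$
Then $X=(U,V)$ has a density.

Fix $x=(u,v)$ with $0<u<1$, and a vertex $e\in\{-1,1\}^q$ different from $v$. Let $\pi\theta=\theta\cdot(v-e)$, $t_n=k/(16n)$ and $\mathcal C_n=\mathcal C_n(x,t_n)$. Almost surely, for infinitely many $j$, there is $n\in\mathcal N_j$ such that $u+\pi\hat\theta_n$ is within $\gamma_j\delta_j$ of the point of $\delta_j\mathbb Z$ nearest to $u$.

Consider such an $n$, with $j$ large. The interval $I$ of center $u+\pi\hat\theta_n$ and length $t_n$ lies in $A_j$. If $U\in I$ and $S=e$, then $\tau(U)\le1/n$ and
$$|U-u+\hat\theta_n\cdot(V-v)|\le t_n/2+\|\hat\theta_n\|_1/n\le t_n .$$
Hence $\mu(\mathcal C_n\cap\{m=1\})\ge2^{-q}t_n$. On the other hand, $S+2V'$ is independent of $U$, so that $\mu(\mathcal C_n\cap\{m=0\})\le2t_n$.

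By Lemma 5.1(a), the cell contains at least $2^{-q-5}k-o(k)$ observations with label $1$, and at most $k/4+o(k)$ with label $0$. Either all the observations in the cell are among the $k$ nearest neighbors, or all these neighbors are in the cell. In both cases $\hat m_n(x)\ge2^{-q-5}-o(1)$. As $q=p-1$, this proves (i). The same argument with $\tau\equiv0$ proves Remark 2.4. ∎

**Proof of (ii).** We use Nikodym's theorem in the following form (Falconer [6]): there is a Lebesgue null set $\mathsf N\subset\mathbb R^2$ such that every point $z$ of the plane lies on a line contained in $\mathsf N\cup\{z\}$. By Fubini's theorem, for almost every $z=(u,w)$ this line is not parallel to the first axis. It then has an equation $u'-u+\beta(w'-w)=0$.

*Step 1: tubes.* Let $\Sigma=[0,1]\times[-1,1]$. Take an open set containing $\mathsf N$, of area at most $\alpha_j/2$. Let $O_j$ be the union of its translates by $\mathbb Z\times\{0\}$ and of their images by $w\mapsto-w$. Then $O_j\cap\Sigma$ has area at most $\alpha_j$. Define the compact sets
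$$\mathcal T_j(u,w,\beta,\rho)=\{(u',w'):\ |w'|\le1,\ |w'-w|\ge\alpha_j^2,\ |u'-u+\beta(w'-w)|\le\rho\}.$$
Let $D_j(\rho)$ be the set of $(u,w)\in\mathbb R\times[-1,1]$ such that $\mathcal T_j(u,w,\beta,\rho)\subset O_j$ for some $|\beta|\le1/\rho$. This set is $1$-periodic in $u$. By compactness, it is relatively open, and it increases to a set of full measure as $\rho\downarrow0$. Choose $\rho_j\le1$ such that $\Sigma\setminus D_j(\rho_j)$ has area at most $\alpha_j$.

Apply Lemma 7.1 with $\gamma_j=\alpha_j\rho_j^2/14$. Let $l_j=1/\lceil1/(\rho_j\delta_j)\rceil$, so that $\rho_j\delta_j/2\le l_j\le\rho_j\delta_j$. Denote by $O_j'$ and $D_j'$ the images of $O_j$ and $D_j(\rho_j)$ by $(u,w)\mapsto(l_ju,w)$. Since $1/l_j$ is an integer, $O_j'\cap\Sigma$ and $\Sigma\setminus D_j'$ still have area at most $\alpha_j$. For $(u,w)\in D_j'$, there is $\beta$ such that
$$|\beta|\le\delta_j,\qquad\mathcal T_j(u,w,\beta,\rho_j^2\delta_j/2)\subset O_j'.\tag{7.1}$$

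*Step 2: the law.* Let $A_j$ be the set of $u\in[0,1]$ for which the fractional part of $N_ju$ is less than $\alpha_j$. This set fills a proportion at least $\alpha_j/2$ of any subinterval of $[0,1]$ of length at least $1/N_j$. Let $X$ be uniform on
$$\Omega=\Big\{(u,v)\in[0,1]\times[-1,1]^q:\ u\in A\ \text{ or }\ (u,v_1)\notin\bigcup_jO_j'\Big\}.$$
The set $\Omega$ fills a proportion at least $1-\varepsilon/16$ of the box. So $\mathbb P(Y=1)\le2\varepsilon$, and on $\Omega$ the density of $\mu$ with respect to the uniform law on the box lies between $1$ and $2$.

*Step 3: divergence.* For almost every $x=(u,v)$ in the box, $0<u<1$ and $(u,v_1)\in D_j'$ for all large $j$. Fix such a point, and let $\beta_j$ be given by (7.1). For $n\in\mathcal N_j$, put $t_n=4k/(\alpha_jn)$ and $\mathcal C_n=\mathcal C_n(x,t_n)$.

Since $q\le2$, Lemma 7.1(b) applies with $\pi$ the identity. Almost surely, for infinitely many $j$, some $n\in\mathcal N_j$ satisfies $\|\hat\theta_n-\beta_je_1\|\le\gamma_j\delta_j$, where $e_1$ is the first basis vector of $\mathbb R^q$. Consider such an $n$, with $j$ large. Every point $(u',v')$ of the box that lies in $\mathcal C_n$ satisfies
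$$|u'-u+\beta_j(v_1'-v_1)|\le t_n+3\gamma_j\delta_j\le7\gamma_j\delta_j/\alpha_j=\rho_j^2\delta_j/2 .$$
If this point is in $\Omega$ and $u'\notin A$, then (7.1) forces $|v_1'-v_1|<\alpha_j^2$. Therefore
$$\int_{\mathcal C_n}|m-1|\,d\mu\le4t_n\alpha_j^2=16\,\alpha_jk/n .$$
For each $v'\in[-1,1]^q$, the section of $\mathcal C_n$ at $v'$ is a subinterval of $[0,1]$ of length $2t_n\ge1/N_j$. Since $A_j\times[-1,1]^q\subset\Omega$, we get $\mu(\mathcal C_n)\ge\alpha_jt_n=4k/n$. Lemma 5.2 gives $|\hat m_n(x)-1|\le32\alpha_j+o(1)$, which proves (ii). ∎

## 8. Proof of Theorem 3.1

Fix $x$ in the support of $\mu$ and put $D(z)=\|\Lambda(z-x)\|$. Let $R^0$ be the $k$-th smallest of $D(X_{n+1}),\dots,D(X_{2n})$. Let $e_n$ be the product of $\|\hat\Lambda_n-\Lambda\|$ by the diameter of the support. The true and estimated distances differ by at most $e_n$. Hence $R\le R^0+e_n$, and $I=J(R+\ell h_n)$ satisfies
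$$I\subset I':=\{n<i\le2n:D(X_i)\le t^*\},\qquad t^*=R+\ell h_n+e_n\le R^0+2e_n+h_n\log_2n .\tag{8.1}$$

*Proof of (i).* After rescaling $Y$, we may assume that $g=|m-m(x)|\le1$. Apply the Besicovitch differentiation theorem to the law of $U$. For $\mu$-almost every $x$, it provides a nondecreasing function $\omega\le1$, with $\omega(t)\to0$ as $t\to0$, such that
$$\int_{D\le t}g\,d\mu\le\omega(t)\,\mu(D\le t)\qquad(t\ge0).$$

For each $n<i\le2n$, condition on $X_i$. Apply the exponential bounds of Lemma 5.1(a) to the other $n-1$ points, with the functions $\mathbf 1\{D\le D(X_i)\}$ and $g\mathbf 1\{D\le D(X_i)\}$. The total probability of failure is at most $2n^{-3}$. So a.s., for large $n$, these bounds hold for all $i$.

Take $i\in I'$ with $t=D(X_i)$ maximal. The lower bound gives $(n-1)\mu(D\le t)\le2|I'|+8\ln n$. The upper bound then gives
$$\sum_{i'\in I'}g(X_{i'})\le1+2(n-1)\,\omega(t)\,\mu(D\le t)+4\ln n\le4\,\omega(t^*)\,|I'|+21\ln n .$$

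For large $n$ we have $2e_n\le h_n$. Hence $I'\subset J(R+(\ell+1)h_n)$, and $|I'|\le2|I|$ by (3.1). As $|I|\ge k$,
$$\frac1{|I|}\sum_{i\in I}g(X_i)\le8\,\omega(t^*)+\frac{21\ln n}{k}.$$
Since $x$ is in the support and $k/n\to0$, Lemma 5.1(a) shows that $R^0\to0$ a.s. Thus $t^*\to0$ by (8.1), and the right-hand side tends to $0$. Lemma 5.1(b) completes the proof.

*Proof of (ii).* Given $X=x$, $\mathcal S_n$ and $X_{n+1},\dots,X_{2n}$, the variance of $\tilde m_n(x)$ is at most $C/k$. By (8.1) and the Lipschitz property, its bias is at most $C(R^0+2e_n+h_n\log_2n)$ in absolute value. Finally, for a bounded vector in $\mathbb R^d$ with $d\ge2$, the mean squared distance to its $k$-th nearest neighbor among $n$ independent copies is at most $C(k/n)^{2/d}$ (Biau and Devroye [1, Theorem 2.4]). This bounds $\mathbb E(R^0)^2$ and proves (ii). ∎

## 9. Proof of Corollaries 4.1 and 4.2

In a SIR model, $m_h=(b_h,0)$ for some $b_h\in\mathbb R^d$, and $M_0=\sum_hp_hb_hb_h^T$ is invertible. Call a slice *full* if the conditional law of $V$ given this slice is not carried by a proper linear subspace.

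**Lemma 9.1.** *In every SIR model, $\|\hat\Lambda_n-\Lambda\|=O(\sqrt{\ln\ln n/n})$ a.s. and $\mathbb E\|\hat\Lambda_n-\Lambda\|^2=O(1/n)$. If the vectors $b_h$ of the full slices span $\mathbb R^d$, then $\hat\Lambda_n$ is regular. This is the case whenever $X$ has a density.*

*Proof.* Let $T_n$ be the empirical mean of the bounded vectors $(\mathbf 1\{Y_i\in I(h)\},\,X_i\mathbf 1\{Y_i\in I(h)\})_{h\le H}$, and put $\Delta_n=\|T_n-\mathbb ET_n\|$. The matrix $\hat M$ is a smooth function of $T_n$ near $\mathbb ET_n$. The spectral projection associated with the $d$ largest eigenvalues is a smooth function of the matrix near $M$ (Kato [9]).

For large $n$, this projection equals $\hat\Lambda_n$ on the event $\{\Delta_n\le n^{-1/3}\}$. On this event, $\|\hat\Lambda_n-\Lambda\|\le C\Delta_n$. By Hoeffding's inequality, its complement has probability $O(n^{-2})$. The first two claims follow from the law of the iterated logarithm and from $\mathbb E\Delta_n^2=O(1/n)$.

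Likewise, $\hat\theta_n=O(\Delta_n)$. The range of $\hat\Lambda_n$ is invariant under $\hat M$. In block notation, this reads
$$\hat M_{uv}+\hat\theta_n\hat M_{vv}=(\hat M_{uu}+\hat\theta_n\hat M_{vu})\,\hat\theta_n .$$
Put $b(y)=b_h$ for $y\in I(h)$. Since $\mathbb E[V\mathbf 1\{Y\in I(h)\}]=0$ for all $h$, a first order expansion gives
$$\hat\theta_n=\frac1n\sum_{i=1}^nM_0^{-1}b(Y_i)V_i^T+O(\Delta_n^2).$$

The summands are i.i.d., bounded and centered. We apply the multivariate Komlós–Major–Tusnády theorem (Zaitsev [16]). It states that, on an extension of the probability space, their partial sums equal $W(n)+O(\ln n)$ a.s., where $W$ is a Brownian motion with the same covariance. By time inversion, $B(s)=sW(1/s)$ is again a Brownian motion, and it satisfies (2.1).

Finally, let $\Theta$ be a nonzero $d\times q$ matrix. Under the spanning condition, some full slice has $\Theta^Tb_h\ne0$. So the centered variable $b(Y)^T\Theta V$ is not a.s. zero, and the covariance of $B$ is invertible. ∎

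Corollary 4.2 follows from Lemma 9.1 and Theorem 3.1. The sufficiency statements of Corollary 4.1 follow from Lemma 9.1 and Theorem 2.2. It remains to show that our three counterexamples, once standardized, are SIR models in which $\hat\Lambda_n$ is regular. We put each value of $Y$ in its own slice.

*The central mean subspace.* We show that every vector orthogonal to a mean dimension-reduction subspace has a zero $u$-component. The central mean subspace then exists and equals $\mathbb R^d\times\{0\}$.

In the example of Section 5, the distributional derivative of $m$ along such a vector vanishes on $(2,4)^d\times(-1,1)^q$. Since $m$ jumps across each hyperplane $\{u_i=3\}$, the $u$-component is zero.

In the examples of Section 7, suppose that $(1,w)$ were such a vector. Then $Y$ would be a function of $V-Uw$. The laws of $V-Uw$ given $Y=0$ and given $Y=1$, both absolutely continuous, would be mutually singular. Note that $A$ meets every subinterval of $[0,1]$ in positive measure.

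- In example (ii), the density given $Y=1$ is therefore positive on the whole image of the open box. This is a contradiction.
- In example (i), take an interval $I\subset[0,1]$ of length less than $1/(1+\|w\|)$ such that $I\setminus A$ has positive measure. The density of $S+2V'$ is positive on $(-3,3)^q$. Hence the density given $Y=0$ is positive on $\{v-uw:u\in I,\ \|v\|_\infty\le2\}$. The law given $Y=1$ charges this set, which is again a contradiction.

*Standardization.* In all three examples, $(U,V)$ has the same law as $(U,-V)$, the covariances of $U$ and $V$ are invertible, and $Y$ is a function of $U$. So a map of the form (5.2) makes $X$ centered with identity covariance, and $\mathbb E[V|Y]=0$. This map preserves the central mean subspace, the existence and the boundedness of a density, and the counterexample property.

*The range of $M$.* In the example of Section 5, the $2^d$ slices of the third component are full. Their vectors $b_h$ are the vertices of a nondegenerate parallelepiped, so they span $\mathbb R^d$. In the examples of Section 7, both slices are full. Before standardization,
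$$\mathbb E[U|Y=1]\ge\tfrac89(1-\varepsilon)\ge\tfrac45,\qquad\mathbb E[U|Y=0]\le\frac1{2(1-2\varepsilon)}\le\tfrac58,$$
so the $b_h$ are nonzero after centering.

In each case the range of $M$ is the central mean subspace, and $\hat\Lambda_n$ is regular by Lemma 9.1. Theorems 2.1 and 2.3 now give the remaining statements of Corollary 4.1. ∎
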